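# A SHARP THRESHOLD IN THE MEMORY OF OUTLIERS FOR CONDITIONAL VARIANCE ESTIMATION WITH MARKOV DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A stationary Markov series is observed after some of its values have been replaced by outliers. The outlier process is stationary, independent of the series and of unknown law, and its $\alpha$-mixing coefficients are $O(\rho^k)$. Transition densities are assumed to be bounded above and below with respect to a probability measure, and $\lambda$ denotes the second largest eigenvalue modulus of the transition operator. If $\rho>\lambda$, an arbitrarily small proportion of outliers can make the series indistinguishable from any Markov series with a uniformly close transition density. If $\rho<\lambda$, the law of the series is identified among reversible or analytic models, provided that two consecutive values remain intact with positive probability. For nonparametric autoregression with bounded Hölder coefficients and Student innovations, this decides, for $\rho\ne\lambda$, whether the conditional variance can be estimated consistently near a given model. In the same setting we obtain the exact minimax rate when $\rho$ is close to one.

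**1. Introduction.** Consider the heteroscedastic regression model

$$(1.1)\qquad Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,$$

in which $(X_t,Y_t)$ is stationary and $\varepsilon_t$ has mean zero and variance one given $X_t$. When $X_t=Y_{t-1}$, this is the nonparametric ARCH model. We ask when $\sigma^2$ can still be estimated consistently after a fixed proportion $\eta$ of the data has been replaced by outliers.

Much is known when there are no outliers. Härdle and Tsybakov [**8**] and Fan and Yao [**6**] analyzed local polynomial estimators for time series. Shen et al. [**22**] found the minimax rate for independent data with a univariate random design.

Robust local $M$-estimators were studied by Boente et al. [**4**] and, for $\alpha$-mixing data, by Wang and Tang [**23**]. The limit theorems of [**23**] assume that the score is asymptotically centered under the law of the observations. Outliers generally destroy this centering, so the bias that they cause is left open. Lecestre [**16**] and Lovas and Tukora [**18**] give upper bounds for dependent samples with a small proportion of corrupted values.

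For independent data a bias is unavoidable, because two laws within total variation distance $\eta$ can be contaminated into the same law; see Huber [**12**], Horowitz and Manski [**9**] and Chen et al. [**5**]. For pointwise estimation of a $\beta$-smooth density, Liu and Gao [**17**] showed that the resulting error has order $\eta^{\beta/(\beta+1)}$.

That argument does not carry over to time series with outliers independent of the series. A genuine observation influences its successor and an outlier does not. Moreover, the genuine values on the two sides of a patch of outliers remain dependent. The influence theory of Künsch [**14**] and of Martin and Yohai [**19**], whose replacement model we use, describes the bias of given estimators. It does not tell us whether these traces allow some other estimator to remove the bias.

There is reason to think that they might. Conditional independence identifies latent variables in Hu and Schennach [**10**] and Hu and Shum [**11**]. Gassiat et al. [**7**] identify a Markov chain, up to translation, under additive i.i.d. noise of unknown law. Lacour and Vandekerkhove [**15**] identify i.i.d. outliers inserted by a two-state Markov chain when the clean law is accessible. These works prescribe the dependence structure of the noise. To our knowledge, it has not been determined how much dependence the outliers may have.

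We answer this question for Markov series whose transition densities are bounded above and below. The critical mixing rate of the outliers is the rate $\lambda$ at which the series itself forgets its past. Outliers that forget faster can be separated from a reversible or analytic series, even if they form most of the data, as long as some adjacent pairs survive. Outliers that forget more slowly can destroy identifiability, however small their proportion. When their memory is long enough, they can confuse two such series with the same budget, up to a constant factor, as an adversary who sees the whole path. Blanc and Valiant [**3**] prove an equivalence in this spirit for independent samples, by other methods. For model (1.1) with Student innovations, our result yields the exact minimax rate in this last regime.

The main work lies in the impossibility result. We transform one chain into another by a *signed* outlier process whose correlations decay almost at the rate $\lambda$. We then make that process positive by adding outliers with very short memory. The first step uses a signed version of the splitting of Athreya and Ney [**1**] and Nummelin [**20**]. The second uses an induction familiar from lattice gases; see Scott and Sokal [**21**]. The identification proof treats the remote past and future as two measurements of the present state, an idea related to [**10, 11**].

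Section 2 describes the model, an estimator and the assumptions. Section 3 states the theorems, Section 4 proves them, and Section 5 discusses their limits.

**2. Outlier model, local estimator and assumptions.** Let $\xi=(\xi_t)_{t\in\mathbb Z}$ be a stationary Markov chain in $\mathbb R^d$ with kernel $P$, invariant law $\pi$ and path law $\mathbb P$. In (1.1) one may take $\xi_t=Y_t$ for an autoregression, or $\xi_t=(X_t,Y_t)$ for Markov pairs. Primes refer to a second model.

An *outlier process* is a stationary process $W$, independent of $\xi$, with values in $\mathbb R^d\cup\{*\}$. The symbol $*$ means that no replacement occurs. We observe $Z=W\circ\xi$, where, coordinatewise,

$$w\circ z=z\quad\text{if }w=*,\qquad w\circ z=w\quad\text{otherwise}.$$

Let $\alpha_W(k)$ be the supremum of $|\Pr(E_-\cap E_+)-\Pr(E_-)\Pr(E_+)|$ over events $E_-$ determined by $(W_t)_{t\le0}$ and $E_+$ determined by $(W_t)_{t\ge k}$. Denote by $\mathcal W(\eta,\rho,B)$ the class of outlier processes with

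$$\Pr(W_0\ne *)\le\eta,\qquad \alpha_W(k)\le B\rho^k\quad(k\ge1).$$

Nothing else is assumed about the times or values of the outliers.

**Assumption 1.** There are a probability measure $\gamma$ and a constant $A>1$ such that $P(x,dy)=p(x,y)\gamma(dy)$ with $A^{-1}\le p\le A$.

Under this assumption $Kf=Pf-\pi(f)$ defines a compact operator on $L^2(\pi)$. Its spectral radius is denoted by $\lambda(P)$. This is the second largest eigenvalue modulus of $P$, and it is less than one.

**Assumption 2.** The measure $\gamma$ has a positive Lebesgue density. For every bounded measurable $f$, the signed measure $\int f(x)P(x,\cdot)\gamma(dx)$ has a real analytic Lebesgue density.

The next assumption is used only in Theorem 3.4. For $\beta>0$, put $l=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the sum of $\max_{j\le l}\|f^{(j)}\|_\infty$ and the $(\beta-l)$-Hölder seminorm of $f^{(l)}$.

**Assumption 3.** Model (1.1) holds with $X_t=Y_{t-1}$ and $\xi_t=Y_t$. Each $\varepsilon_t$ is independent of the past and has a known Student law, scaled to variance one. The pair $(m,\sigma)$ belongs to

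$$\mathcal F=\{(m,\sigma):\|m-m_0\|_\beta+\|\sigma-\sigma_0\|_\beta\le L\},$$

where $m_0$ and $\sigma_0$ have finite norms and $0<L<\inf\sigma_0$.

**Remark 2.1.** Assumption 3 implies Assumptions 1 and 2, with $\gamma$ the law of $\varepsilon_t$. Indeed, if $g$ is the Student density, then $(1+|v|)g'(v)/g(v)$ is bounded. Hence

$$(2.1)\qquad \sup_y\Big|\log\frac{p'(x,y)}{p(x,y)}\Big|\le C\{|m'(x)-m(x)|+|\sigma'(x)-\sigma(x)|\}$$

for any two pairs $(m,\sigma)$ and $(m',\sigma')$ whose scales are bounded below. Also, the Lebesgue density of $P(x,\cdot)$ is holomorphic and uniformly bounded in a fixed strip.

**Remark 2.2.** Volatility clustering gives $\lambda(P)>0$. Under Assumption 3, let $m=0$ and let $\sigma$ be a nonconstant nondecreasing function of $|x|$. The map $v\mapsto E\sigma(v\varepsilon_0)$ has derivative at least some $c>0$ on the range of $\sigma$. Since $P$ preserves monotonicity in $|x|$, induction shows that $P^k\sigma-c^k\sigma$ is nondecreasing in $|x|$. Thus $\lambda(P)\ge c$.

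We shall use the following estimator under Assumption 3. Fix $x_0$ and a bandwidth $h\le1$. Put $U(v)=(1,v,\dots,v^l)^T1_{\{|v|\le1\}}$ and $U_t=U((Z_{t-1}-x_0)/h)$. For $j=0,1$, let $\widehat F_j$ be the first coordinate of the least-norm solution of

$$(2.2)\qquad \sum_{t=1}^n\big(1_{\{Z_t\le j\}}-\vartheta^TU_t\big)U_t=0.$$

It estimates $F_j(x_0)$, where $F_j(x)=F_\varepsilon((j-m(x))/\sigma(x))$ and $F_\varepsilon$ is the innovation distribution function. We have $1/\sigma=F_\varepsilon^{-1}(F_1)-F_\varepsilon^{-1}(F_0)$, and $(F_0(x_0),F_1(x_0))$ stays in a compact subset of $\{0<F_0<F_1<1\}$. So there is a bounded Lipschitz function $\Psi$ on $\mathbb R^2$ with $\sigma^2(x_0)=\Psi(F_0(x_0),F_1(x_0))$ throughout $\mathcal F$. Set

$$(2.3)\qquad \widehat\sigma^2(x_0)=\Psi(\widehat F_0,\widehat F_1).$$

**3. Main results.** The first two theorems locate the threshold.

**Theorem 3.1.** *Let $P$ and $P'$ satisfy Assumption 1, possibly with different $A$ and $\gamma$. Suppose that $P$ is reversible, or that both kernels satisfy Assumption 2. Let $0<\rho<\lambda(P)$. Let $W$ and $W'$ be outlier processes with mixing coefficients $O(\rho^k)$, and suppose that $\Pr(W_0=W_1=*)>0$. If $W\circ\xi$ and $W'\circ\xi'$ have the same law, then so do $\xi$ and $\xi'$.*

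**Theorem 3.2.** *Let $P$ satisfy Assumption 1, and let $\lambda(P)<\rho<1$ and $0<\eta<1$. There are $\delta>0$ and $B<\infty$ with the following property. For every kernel $P'(x,dy)=p'(x,y)\gamma(dy)$ with $\sup|p'/p-1|\le\delta$, there are $W,W'\in\mathcal W(\eta,\rho,B)$ such that $W\circ\xi$ and $W'\circ\xi'$ have the same law.*

The threshold therefore does not depend on the proportion $\eta\in(0,1/2)$. The third theorem gives the proportion needed when the memory is long. Let $d_{TV}$ denote total variation distance, and put

$$\Delta(P,P')=\int d_{TV}\big(P(x,\cdot),P'(x,\cdot)\big)\,\pi(dx).$$

**Theorem 3.3.** *Let $P$ and $P'$ satisfy Assumption 1 with the same $A$ and $\gamma$. There are constants $C$, $B_1\ge1$ and $\rho_1<1$, depending only on $A$, for which the following hold.*

(i) *There are $W,W'\in\mathcal W(C\Delta(P,P'),\rho_1,B_1)$ such that $W\circ\xi$ and $W'\circ\xi'$ have the same law.*

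(ii) *If $p'\ge(1-\delta)p$ with $0\le\delta\le1$, there is $W\in\mathcal W(C\delta,\rho_1,B_1)$ such that $W\circ\xi$ has the law of the uncontaminated chain $\xi'$.*

Part (i) is optimal up to the constant, even for replacements that depend on the series. If replacing each value with probability at most $\eta$ produces equal laws, the two invariant laws are within distance $2\eta$ and the laws of adjacent pairs are within distance $4\eta$. Hence $\Delta(P,P')\le6\eta$.

Finally, under Assumption 3, let $P_0$ be the kernel of $(m_0,\sigma_0)$ and define

$$R_n=\inf_{T_n}\ \sup_{(m,\sigma)\in\mathcal F}\ \sup_{W\in\mathcal W(\eta,\rho,B)}E\big|T_n(Z_0,\dots,Z_n)-\sigma^2(x_0)\big|.$$

**Theorem 3.4.** *Let Assumption 3 hold and let $0<\eta<1/2$.*

(a) *If $0<\rho<\lambda(P_0)$ and $L$ is small enough, then $R_n\to0$ for every $B$.*

(b) *If $\lambda(P_0)<\rho<1$, then for every admissible $L$ there is $B$ such that $\inf_nR_n>0$.*

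(c) *There are $\rho_1<1$ and $B_1\ge1$ such that, for $\rho_1\le\rho\le1$ and $B\ge B_1$,*

$$R_n\asymp n^{-\beta/(2\beta+1)}+\eta^{\beta/(\beta+1)},$$

*with constants independent of $n$ and $\eta$. Estimator (2.3) attains this rate with $h=\max\{n^{-1/(2\beta+1)},\eta^{1/(\beta+1)}\}$.*

The case $\rho=1$ in (c) places no restriction on the memory of the outliers.

**4. Lemmas and proofs.** We first set up a calculus of replacements. Let $\Omega=(\mathbb R^d\cup\{*\})^{\mathbb Z}$. For finite signed measures $Q$ and $Q'$ on $\Omega$, let $Q\circ Q'$ be the image of $Q\otimes Q'$ under $\circ$. This product is associative and bilinear, and $|Q\circ Q'|\le|Q|\circ|Q'|$. Its identity $\mathbf 1$ is the point mass at the constant sequence $*$. The product commutes with taking marginals. We write $Q^G$ for the marginal obtained by integrating out the sites in $G$.

Intervals below are finite intervals of integers. A *patch* on an interval $I$ is a finite signed measure on $(\mathbb R^d)^I$, extended by $*$ outside $I$. Patches on disjoint intervals commute. The marginal $\mu_E$ of a path law $\mu$ on a finite set $E$ is extended by $*$ in the same way.

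Let $\mu$ be the law of a possibly nonstationary Markov chain $(z_t)_{t\in\mathbb Z}$ with marginals $\pi_t$. For $s<t$, let $k_{s,t}=k_{s,t}(z_s,z_t)$ be the density of $(z_s,z_t)$ with respect to $\pi_s\otimes\pi_t$. Put $k_t=k_{t,t+1}$.

**Lemma 4.1.** *Suppose that, for some $0<c<1$ and all $s<t$,*

$$(4.1)\qquad c\le k_{s,t}\le 1/c.$$

*Let $u$ be a bounded function of $(z_0,z_1)$.*

(i) *If $u\ge0$, then $u\mu=\sum_{j\ge0}q_j\circ\mu$, where $q_j$ is a nonnegative patch on $[-j,j+1]$ of mass at most $(1-c^6)^j\mu(u)$.*

(ii) *Suppose also that, for some $0<r_0<1$,*

$$(4.2)\qquad |k_{s,t}-1|\le C_0r_0^{t-s},$$

*and let $r_0<r<1$. Then $u\mu=\sum_{I\supset[0,1]}q_I\circ\mu$, where $q_I$ is a patch on $I$ and, for every interval $G$, possibly empty,*

$$(4.3)\qquad |q_I^G|\le C\|u\|_\infty\,\theta^{|I\setminus G|}\,r^{|I\cap G|}\,\mu_{I\setminus G}.$$

*The constants $C$ and $\theta<1$ depend only on $c$, $C_0$, $r_0$ and $r$.*

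*Proof of Lemma* 4.1. For $I=[a,b]$ and a bounded function $v$ of $z_I$, the Markov property gives

$$(4.4)\qquad (v\mu_I)\circ\mu=vL_I\,\mu,\qquad L_I=\frac{k_{a-1,b+1}}{k_{a-1}k_b}\in[c^3,c^{-3}].$$

We also use the telescoping identity

$$(4.5)\qquad 1=\sum_{j\ge0}x_j\prod_{0\le s<j}(1-x_s),$$

which holds whenever the products tend to zero.

For (i), put $I_j=[-j,j+1]$ and apply (4.5) with $x_j=c^3L_{I_j}\in[c^6,1]$. For $s<j$, the function $x_s$ depends only on $z_{I_j}$. By (4.4), the patches $q_j=c^3u\prod_{s<j}(1-x_s)\,\mu_{I_j}$ have the required properties.

For (ii), choose an integer $D$ with $(1-c^2)^{D-1}<c$. Set $c_s=1$ if $D$ divides $s$, and $c_s=c$ otherwise. For $k\in[c,1/c]$ we have $|1-c/k|\le1-c^2$ and $|1-1/k|\le1/c$. So there is $\theta_0\in(r_0,1)$ such that every product of factors $|1-c_s/k|$ over $n$ consecutive values of $s$ is at most $C\theta_0^n$, even when $k$ varies with $s$.

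For $J=[a,b]\subset I=[a-i,b+j]$, define the following function of $z_I$:

$$T_{J,I}=c_ic_j\prod_{s<i}\Big(1-\frac{c_s}{k_{a-1-s}}\Big)\prod_{s<j}\Big(1-\frac{c_s}{k_{b+s}}\Big).$$

It satisfies $|T_{J,I}|\le C\theta_0^{|I\setminus J|}$. For any interval $I=[a,b]$, put $I^+=[a-1,b+1]$ and $\widetilde L_I=(k_{a-1}k_b)^{-1}-L_I$. The function $\widetilde L_I$ depends on $z_{I^+}$, and (4.2) bounds it by $Cr_0^{|I|}$. Applying (4.5) on each side of $J$ gives

$$(4.6)\qquad 1=\sum_{I\supset J}T_{J,I}\,(L_I+\widetilde L_I).$$

For intervals containing $[0,1]$, define by induction on length

$$w_{[0,1]}=u,\qquad v_I=\sum_{J\subset I}w_JT_{J,I},\qquad w_{I^+}=v_I\widetilde L_I,$$

and let all other $w_J$ vanish. The numbers $a_n=\sum_{|J|=n}\|w_J\|_\infty$ satisfy $a_n\le Cr_0^n\sum_{i<n}a_i$ for $n>2$. Thus $\sum_n a_n\le\|u\|_\infty\prod_n(1+Cr_0^n)$, and consequently $a_n\le C\|u\|_\infty r_0^n$.

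Multiply (4.6) by $w_J$ and sum over $J$. All the series converge absolutely, and the terms $w_J$ with $J\ne[0,1]$ cancel. We obtain $u=\sum_Iv_IL_I$. By (4.4), the patches $q_I=v_I\mu_I$ represent $u\mu$.

It remains to prove (4.3). Fix $J\subset I$ and write $w_JT_{J,I}\mu_I$ as a density with respect to $\bigotimes_{t\in I}\pi_t$. Apart from $c_ic_jw_J$, this density has one factor for each edge $(t,t+1)$ of $I$. The factor is $k_t$ for an edge inside $J$, and $k_t-c_{s(t)}$ for an edge in either tail, where $s(t)$ counts outward from $J$.

Suppose that $G$ meets one tail in the $n\ge1$ sites $t+1,\dots,t+n$. Each function $k_i-1$ integrates to zero in either variable. If both neighboring sites belong to $I$, it follows that

$$\int\prod_{i=t}^{t+n}(k_i-c_{s(i)})\prod_{i=t+1}^{t+n}\pi_i(dz_i)=k_{t,t+n+1}-1+\prod_{i=t}^{t+n}(1-c_{s(i)}).$$

The last product vanishes when $n\ge D$. By (4.1) and (4.2), the integral is therefore at most $Cr_0^nk_{t,t+n+1}$ in absolute value, for every $n$. If the tail ends inside $G$, the corresponding integral is just a product of $n$ factors $1-c_s$, which is at most $Cr_0^n$. In both cases we obtain at most $Cr_0^n$ times the same integral with all $c_s$ replaced by zero.

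Do this in both tails, and only then take absolute values. The remaining tail factors form a bounded number of consecutive runs. Their product is at most $C\theta_0^{|I\setminus(J\cup G)|}$ times the product of the corresponding $k_t$. Finally, bound $w_J$ by $C\|u\|_\infty r_0^{|J|}$ and integrate out $J\cap G$. This yields

$$|(w_JT_{J,I}\mu_I)^G|\le C\|u\|_\infty\theta_0^{|I\setminus G|}r_0^{|I\cap G|}\mu_{I\setminus G}.$$

There are at most $|I|^2$ choices of $J$, so (4.3) holds for any $\theta\in(\theta_0,1)$. $\square$

We next construct outliers that can absorb negative patches. Fix an integer $\ell$, a number $\tau\in(0,1/2)$ and a partition $\mathcal B$ of $\mathbb Z$ into intervals, called *blocks*, with lengths in $[\ell,2\ell]$. For a block $b$, put

$$M_b=\{(1-\tau)\delta_*+\tau\gamma\}^{\otimes b},\qquad N_b=M_b\circ\{(1-\tau)\mathbf 1+\tau\mathbb P_b\}.$$

Let $N=N_{\mathcal B}=\bigotimes_bN_b$. Thus each block is replaced by a fresh piece of the chain with probability $\tau$, and then each site is replaced with probability $\tau$.

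**Lemma 4.2.** *Under Assumption 1, if $E$ is a union of at most two intervals, then*

$$N\circ\mathbb P_E\le C_\ell\,(A^2/\tau)^{|E|/\ell}\,N,$$

*where $C_\ell$ depends only on $\ell$, $\tau$ and $A$.*

*Proof of Lemma* 4.2. We have $P^j(x,\cdot)\le A^2\pi$ for all $j\ge1$. If $E$ meets $n$ blocks, it follows that $\mathbb P_E\le A^{2n}\bigotimes_b\mathbb P_{E\cap b}$. At most $|E|/\ell$ blocks are contained in $E$, and for these

$$N_b\circ\mathbb P_b=M_b\circ\mathbb P_b\le N_b/\tau.$$

At most four other blocks meet $E$. With respect to $(\delta_*+\gamma)^{\otimes b}$, the density of $N_b\circ\mathbb P_{E\cap b}$ is bounded above, and that of $N_b\ge(1-\tau)M_b$ is bounded below. Both bounds depend only on $\ell$, $\tau$ and $A$. Multiplying over blocks proves the lemma. $\square$

For an interval $I$, let $\overline I$ be the union of the blocks that meet it. If $F$ is a union of $\#F$ consecutive blocks, put

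$$\omega_G(F)=48^{\#F}\rho^{-|F\cap G|}.$$

**Lemma 4.3.** *Let $0<\rho<1$. Consider finitely many patches $q_{t,I}$ on intervals $I$, with $t\in I$ and $|t|\le n$. Put*

$$S_t=\mathbf 1+\sum_Iq_{t,I},\qquad Q=N\circ S_n\circ\cdots\circ S_{-n}.$$

*Suppose that for every interval $G$, possibly empty, there are numbers $a_{t,I}\ge0$ such that*

$$(4.7)\qquad N^G\circ|q_{t,I}^G|\le a_{t,I}N^G,\qquad \sum_{(t,I):\,\min I\in b}a_{t,I}\,\omega_G(\overline I)\le1\quad(b\in\mathcal B).$$

*Then $Q\ge0$. Moreover, if $k\ge2\ell$ and the events $E_-$ and $E_+$ depend on the sites $t\le0$ and $t\ge k$, respectively, then*

$$(4.8)\qquad Q(E_-\cap E_+)\,Q(\Omega)\le\exp(4\rho^{k-2\ell})\,Q(E_-)\,Q(E_+).$$

*Proof of Lemma* 4.3. Expand $Q^G$ as a sum over families of patches with at most one patch for each $t$. Call two patches neighbors if their sets $\overline I$ intersect, and split each family into connected clusters. Different clusters commute. Conversely, clusters occupying disjoint sets of blocks never use the same $t$, because $t\in I$. Since $N^G$ is a product over blocks,

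$$(4.9)\qquad \frac{dQ^G}{dN^G}=\sum_{\{F_i\}}\prod_iw_{F_i}.$$

The sum runs over collections of disjoint unions of consecutive blocks. The function $w_F$ depends only on the sites in $F\setminus G$. It is the sum, over clusters occupying exactly $F$, of the density of $N^G$ composed with the ordered product of their patches $q^G_{t,I}$.

Repeated use of the first inequality in (4.7) bounds the density of a cluster by $\prod a_{t,I}$. A cluster occupying $F$ satisfies $\prod\omega_G(\overline I)\ge\omega_G(F)$. Therefore, for suitable versions,

$$(4.10)\qquad |w_F|\le\frac1{\omega_G(F)}\prod_{(t,I):\,\overline I\subset F}\{1+a_{t,I}\omega_G(\overline I)\}\le\frac{e^{\#F}}{\omega_G(F)}\le16^{-\#F}\rho^{|F\cap G|}.$$

Number the blocks consecutively, so that block $0$ contains site $0$. Let $w_{j,i}$ be the weight of the $i$ blocks ending with block $j$. Let $D_j$ be the sum (4.9) restricted to blocks with numbers at most $j$. Then $D_j=1$ for all sufficiently negative $j$, and $D_j=D_{j-1}+\sum_{i\ge1}w_{j,i}D_{j-i}$. The ratios $x_j=D_j/D_{j-1}$ satisfy

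$$(4.11)\qquad x_j=1+\sum_{i\ge1}\frac{w_{j,i}}{x_{j-1}\cdots x_{j-i+1}}.$$

By induction they are well defined and $|x_j-1|\le\sum_i16^{-i}2^{i-1}<1/2$. Taking $G=\varnothing$ proves that $Q\ge0$.

Now take $G=[1,k-1]$. Consider two configurations that agree on the sites $t\ge k$, with ratios $x_j$ and $\tilde x_j$. Put $\phi_j=1$ for $j\le0$. For $j\ge1$, put $\phi_j=2^{-j}\rho^{n_j}$, where $n_j$ counts the sites of $G$ in blocks $1,\dots,j$. The sequence $\phi_j$ is nonincreasing, and (4.10) gives $|w_{j,i}|\le8^{-i}\phi_j/\phi_{j-i}$.

We claim that $|x_j-\tilde x_j|\le\phi_j$. This is clear for $j\le0$. Let $j\ge1$ and assume the claim for smaller indices. If $i\le j$, the weight $w_{j,i}$ is the same in both configurations, and the reciprocal denominators in (4.11) differ by at most $(i-1)2^i\phi_{j-i}$. If $i>j$, the two terms differ by at most $2^i8^{-i}\phi_j$. Hence

$$|x_j-\tilde x_j|\le\phi_j\sum_{i\ge1}i4^{-i}\le\phi_j.$$

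Let block $j_1\ge1$ contain site $k$. The density (4.9) equals $D_{j_1-1}\prod_{j\ge j_1}x_j$, and its first factor depends only on the sites $t\le0$. Changing those sites changes the logarithm of the second factor by at most $2\sum_{j\ge j_1}\phi_j\le2\rho^{k-2\ell}$. Writing the density as a function $f$ of the left and right configurations, we obtain

$$f(z_-,z_+)f(\tilde z_-,\tilde z_+)\le\exp(4\rho^{k-2\ell})\,f(z_-,\tilde z_+)f(\tilde z_-,z_+).$$

The two sides of $G$ are independent under $N^G$. Integration over $z_-\in E_-$, $z_+\in E_+$ and all $\tilde z_\pm$ gives (4.8). $\square$

**Lemma 4.4.** *For each $\ell$ there is a stationary random partition of $\mathbb Z$ into blocks with lengths in $[\ell,2\ell]$ that has the following property. If $f_-$ and $f_+$ are $[0,1]$-valued functions of its traces on $(-\infty,0]$ and $[k,\infty)$, then $|\mathrm{Cov}(f_-,f_+)|\le C(\ell,\rho)\rho^k$ for every $\rho>0$.*

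*Proof of Lemma* 4.4. We use the usual hard-core construction. Let $(V_t)$ be i.i.d. uniform variables, and call $t$ a marker if $V_t>V_s$ whenever $0<|s-t|\le\ell$. Markers are more than $\ell$ apart. If $[-j\ell,j\ell]$ contains no marker, one can make $j$ jumps from $0$, each of length at most $\ell$, along which $V$ increases strictly. This has probability at most $(2\ell)^j/j!$.

Cut each half-open interval between successive markers into pieces of length $\ell$, and attach the remainder to the last piece. Suppose that $k>6\ell$ and that both $[1,k/3]$ and $[2k/3,k]$ contain markers. The two traces then coincide with functions of disjoint sets of the variables $V_t$. The probability of the contrary event decreases faster than any exponential. $\square$

The last lemma concerns identification. For $\rho>0$, let $\mathsf E$ be the Riesz projection of $K$ associated with its finitely many eigenvalues of modulus greater than $\rho$. It is a real operator, and $K$ is invertible on its range. Its range therefore consists of bounded functions of mean zero. The same holds for the adjoint $\mathsf E^*$ in $L^2(\pi)$.

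**Lemma 4.5.** *Let $P$ satisfy Assumption 1, let $\alpha_W(k)=O(\rho^k)$ with $0<\rho<1$, and put $s=\Pr(W_0=*)$. Fix bounded functions $f_1$ and $f_2$, and set $a=s\mathsf E^*f_1$ and $b=s\mathsf Ef_2$. Then the law of $Z$ determines*

$$E\big[a(\xi_0)^i\,H(Z_0,\dots,Z_t)\,b(\xi_t)^j\big]$$

*for all $t\ge0$, all $i,j\in\{0,1\}$ and all bounded $H$.*

*Proof of Lemma* 4.5. Let $H$ be a bounded function of $(\xi_i,W_i)_{i\le t}$. Condition on $\xi$, apply the covariance inequality for bounded $\alpha$-mixing variables to $W$, and then use the Markov property. This gives

$$(4.12)\qquad \mathrm{Cov}(H,f_2(Z_{t+k}))=s\,E[H\,K^kf_2(\xi_t)]+O(\rho^k).$$

For $|z|>1$ we have $\sum_{k\ge1}z^{-k-1}K^k=(z-K)^{-1}-z^{-1}$. Hence $\sum_{k\ge1}z^{-k-1}\mathrm{Cov}(H,f_2(Z_{t+k}))$ extends meromorphically to $|z|>\rho$. The sum of its residues there is $E[Hb(\xi_t)]$. If $H$ is a function of $(Z_i)_{i\le t}$, this number is therefore determined by the law of $Z$.

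In particular, that law determines the covariance of $f_1(Z_{-k})$ with $H(Z_0,\dots,Z_t)b(\xi_t)^j$ for every $k\ge1$. The same residue argument, applied to the time reversal of (4.12), finishes the proof. $\square$

*Proof of Theorem* 3.1. Since $\rho<\lambda(P)$, the range of $\mathsf E$ contains a real function $b\ne0$, and $Pb\ne0$. Take $f_2=b/s$. Choose a bounded $f_1$ orthogonal to neither $b$ nor $Pb$, scaled so that

$$\pi(ab)=1,\qquad \kappa:=\pi(a\,Pb)\ne0.$$

If $P$ is reversible, take $b$ to be a normalized eigenfunction and $f_1=b/s$. Then $a=b$ and $Pb=\kappa b$. Use the same $f_1$ and $f_2$ to define $a'$ and $b'$ in the second model. By Lemma 4.5, $\pi'(a'b')=1$ and $\kappa'=\kappa$.

*Step 1: the invariant law.* Let $\nu$ be the law of $Z_0$, and put $v=s\,d\pi/d\nu$. When $W_0\ne*$, the observation is independent of $\xi_0$. The conditional means of $a(\xi_0)$, $b(\xi_0)$ and $a(\xi_0)b(\xi_0)-1$ given $Z_0$ are therefore $va$, $vb$ and $v(ab-1)$. Lemma 4.5 shows that, $\nu$-almost everywhere,

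$$(4.13)\qquad va=v'a',\qquad vb=v'b',\qquad v(ab-1)=v'(a'b'-1).$$

Multiplying the last equation by $v'$ gives $(v'-v)(v'+vab)=0$. On $\{ab\ge0\}$, either $v=v'$ or $v'=vab=0$. In the latter case (4.13) gives $v=0$ as well. Thus $s\pi=s'\pi'$ on $\{ab\ge0\}$.

In the reversible case this set is the whole space. In the analytic case it has positive Lebesgue measure, because $\pi(ab)=1$, and equality extends by analyticity. Hence $s=s'$ and $\pi=\pi'$. By (4.13), $a=a'$ and $b=b'$ almost everywhere. The identity $E[H(Z_0)b(\xi_1)]=s\pi(H\,Pb)$ and its time reversal show that $Pb$ and $P^*a$ also agree in the two models.

*Step 2: adjacent pairs.* Fix bounded versions of these functions. If $b$ takes only two values almost everywhere, choose a version with only those values. In the reversible case use the same version for $a$.

Split the law of $(Z_0,Z_1)$ as $Q_\varnothing+Q_0+Q_1+Q_{01}$, according to the set of replaced sites. Then

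$$Q_\varnothing(dx,dy)=\Pr(W_0=W_1=*)\,\pi(dx)P(x,dy),$$

while $Q_0=\Lambda_0\otimes\pi$ and $Q_1=\pi\otimes\Lambda_1$ for some measures $\Lambda_0$ and $\Lambda_1$. Write $D_\bullet=Q_\bullet-Q'_\bullet$.

Apply Lemma 4.5 to $b(\xi_1)-b(Z_1)$, to $a(\xi_0)-a(Z_0)$ and to their product, each multiplied by an arbitrary bounded function of $(Z_0,Z_1)$. Each difference vanishes when its site is intact. We obtain the following identities of measures in $(x,y)$:

$$(4.14)\qquad\begin{aligned}\{Pb(x)-b(y)\}D_1&=b(y)D_{01},\\ \{P^*a(y)-a(x)\}D_0&=a(x)D_{01},\\ \{\kappa+a(x)b(y)\}D_{01}&=0.\end{aligned}$$

The first and third imply

$$(4.15)\qquad \{\kappa+a(x)b(y)\}\{Pb(x)-b(y)\}\,\pi(dx)\,(\Lambda_1-\Lambda_1')(dy)=0.$$

We show that, for each $y$, the product of the two braces is nonzero on a set of $x$ of positive $\pi$-measure. This gives $D_1=0$.

In the analytic case, $a$ and $P^*a$ are nonconstant images of bounded functions under $P^*$. By Assumption 2, all their level sets are null. So the first brace is nonzero almost everywhere. The second does not vanish almost everywhere, because $Pb$ is nonconstant. In the analogue of (4.15) for $D_0$, the factor $P^*a(y)-a(x)$ is nonzero for almost every $y$, and the other factor has mean $\kappa\ne0$. Hence $D_0=D_1=0$.

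In the reversible case, put $t=b(y)$. The product is $\{\kappa+tb(x)\}\{\kappa b(x)-t\}$. If it vanished almost everywhere, $b$ would take exactly two values, one of them $t/\kappa$. Then $Pb=t$ on a set of positive measure. By Assumption 1, $Pb$ lies strictly between the two values of $b$, whereas $t$ is one of them. This is a contradiction, so $D_1=0$. By symmetry $D_0=0$.

Now (4.14) gives $b(y)D_{01}=0$ and then $\kappa D_{01}=0$. The four differences add to zero, so $D_\varnothing=0$. Since $Q_\varnothing\ne0$, normalization shows that $(\xi_0,\xi_1)$ and $(\xi'_0,\xi'_1)$ have the same law. The Markov property completes the proof. $\square$

*Proof of Theorem* 3.2. Fix $\lambda(P)<r_0<r<\rho$ and put $\tau=\eta/3$. We take $\delta\le1/2$ and reduce it as needed. No constant will depend on the particular $P'$.

*Step 1: changing one transition.* Let $\mu^t$ be the law of a chain that is stationary with kernel $P'$ up to time $t$ and then moves with kernel $P$. These laws are shifts of one another. With $u=p'/p-1$,

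$$\mu^{t+1}=\{1+u(z_t,z_{t+1})\}\,\mu^t.$$

Assumption 1 gives (4.1) for $\mu^t$.

To verify (4.2), write $\operatorname{dob}(P)=\sup_{x,x'}d_{TV}(P(x,\cdot),P(x',\cdot))$. This coefficient is submultiplicative. For $|f|\le1$ and $j\ge1$,

$$|P^{j+1}f(x)-\pi(f)|=|PK^jf(x)|\le A^2\|K^j\|.$$

Hence $\operatorname{dob}(P^{j_0})<r_0^{j_0}$ for some $j_0$. The same inequality holds for $P'$ if $\delta$ is small. It follows that $\operatorname{dob}(P'^iP^j)\le Cr_0^{i+j}$. One further transition converts this into a uniform bound on densities, which is (4.2).

Lemma 4.1(ii) now provides patches $q_{t,I}$, with $I\supset[t,t+1]$, such that

$$\mu^{t+1}=S_t\circ\mu^t,\qquad S_t=\mathbf 1+\sum_Iq_{t,I}.$$

We take $S_t$ to be the shift of $S_0$. Each $S_t$ has total mass one, and its patches satisfy (4.3) with $\|u\|_\infty\le\delta$.

*Step 2: changing all transitions.* Let $V$ be a finite set of sites. A patch missing $V$ has a multiple of $\mathbf 1$ as its marginal on $V$. Since $S_t$ has mass one, (4.3) gives

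$$(4.16)\qquad \sum_t\|(S_t)_V-\mathbf 1\|\le C\delta\sum_{I:\,I\cap V\ne\varnothing}|I|\theta^{|I|}\le C\delta|V|$$

in total variation norm. Thus $S_n\circ\cdots\circ S_{-n}$ converges on every finite set of sites. The limits form a consistent, shift-invariant family $S$ of signed measures of mass one.

On finite sets, $\mu^{-n}\to\mathbb P$ and $\mu^{n+1}\to\mathbb P'$ in total variation. Therefore

$$(4.17)\qquad S\circ\mathbb P=\mathbb P'$$

on every finite set.

*Step 3: positivity.* If $E$ is a union of at most two intervals, comparison of densities gives $\mu^t_E\le C(1+\delta)^{|E|}\mathbb P_E$. By (4.3) and Lemma 4.2, the first inequality in (4.7) holds with

$$a_{t,I}=C_\ell\,\delta\,\{\theta(1+\delta)(A^2/\tau)^{1/\ell}\}^{|I\setminus G|}\,r^{|I\cap G|}.$$

We have $\#\overline I\le|I|/\ell+2$ and $|\overline I\cap G|\le|I\cap G|+4\ell$. After enlarging $C_\ell$, it follows that

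$$a_{t,I}\,\omega_G(\overline I)\le C_\ell\,\delta\,\{\theta(1+\delta)(48A^2/\tau)^{1/\ell}\}^{|I\setminus G|}\,\{48^{1/\ell}r/\rho\}^{|I\cap G|}.$$

First require $\theta(1+\delta)\le(1+\theta)/2$. Next choose $\ell$ so large that both braces are at most some $\theta_1<1$. The sum in (4.7) is then at most $2\ell C_\ell\delta\sum_jj\theta_1^j$. Finally reduce $\delta$ to make this at most one. These choices are uniform in $G$ and $\mathcal B$.

Apply Lemma 4.3 to the patches with $|t|\le n$ and $|I|\le n'$. Let $n'\to\infty$ and then $n\to\infty$. We find that $Q_{\mathcal B}=N_{\mathcal B}\circ S$ is nonnegative on every finite set of sites. By Kolmogorov's extension theorem it is a probability law on $\Omega$. It satisfies (4.8) for cylinder events. Applying that inequality also to the complement of $E_+$ gives

$$(4.18)\qquad |Q_{\mathcal B}(E_-\cap E_+)-Q_{\mathcal B}(E_-)Q_{\mathcal B}(E_+)|\le C\rho^k.$$

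*Step 4: the outlier processes.* Draw $\mathcal B$ as in Lemma 4.4. Given $\mathcal B$, let $W$ have law $Q_{\mathcal B}$ and let $W'$ have law $N_{\mathcal B}$, independently of the chains. Both processes are stationary. By (4.17), $Q_{\mathcal B}\circ\mathbb P=N_{\mathcal B}\circ\mathbb P'$, so the two observed laws coincide.

The marginal of $N_{\mathcal B}$ on a half-line depends only on the trace of $\mathcal B$ on that half-line. The same is true of $Q_{\mathcal B}$, because $S$ does not depend on $\mathcal B$. Thus (4.18) and Lemma 4.4 give $\alpha_W(k)\le B\rho^k$. The same reasoning with $S=\mathbf 1$ applies to $W'$.

Finally, $\Pr(W'_0\ne*)\le2\tau$, and (4.16) gives $\Pr(W_0\ne*)\le2\tau+C\delta$. Both are at most $\eta$ when $\delta$ is small. $\square$

*Proof of Theorem* 3.3. Let $M(x,y)$ be any measurable function with $A^{-1}\le M\le A$. By the Perron–Frobenius theorem for kernels bounded between positive constants (Birkhoff [**2**]), there are $\chi>0$ and a probability density $\varphi$ with respect to $\gamma$ such that

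$$\int\varphi(x)M(x,y)\gamma(dx)=\chi\varphi(y).$$

Necessarily $A^{-1}\le\chi\le A$ and $A^{-2}\le\varphi\le A^2$. As a function of $x$, the ratio $\varphi(x)M(x,y)/(\chi\varphi(y))$ is a backward transition density, bounded above and below. Let $\mathbb M$ be the stationary Markov law with this backward transition density.

Suppose that $M\ge(1-\delta)\chi p$. We construct $W\in\mathcal W(C\delta,\rho_1,B_1)$ such that $W\circ\xi$ has law $\mathbb M$.

Define $\mu^t$ by drawing $z_t$ from $\varphi\gamma$, then moving backward with the density above and forward with $P$. Its density on $[a,b]\ni t$ is

$$\varphi(z_a)\prod_{a\le i<t}\frac{M(z_i,z_{i+1})}{\chi}\prod_{t\le i<b}p(z_i,z_{i+1}).$$

Condition (4.1) holds with $c$ depending only on $A$. Moreover,

$$\mu^{t+1}=(1-\delta)\mu^t+u(z_t,z_{t+1})\mu^t,\qquad u=\frac M{\chi p}-(1-\delta)\ge0,$$

and $u$ has mean $\delta$. By Lemma 4.1(i), $\mu^{t+1}=S_t\circ\mu^t$, where now $S_t=(1-\delta)\mathbf 1+\sum_jq_{t,j}$ is a probability measure.

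Draw independent sequences $W^t$ with laws $S_t$. The expected number of them that replace a given site is at most $\delta\sum_j(2j+2)(1-c^6)^j\le C\delta$. Hence

$$W=\cdots\circ W^1\circ W^0\circ W^{-1}\circ\cdots$$

is well defined and stationary, with $\Pr(W_0\ne*)\le C\delta$. Except with probability $C(1-c^6)^{k/2}$, the sites $i\le0$ are affected only by the $W^t$ with $t\le k/2$, and the sites $i\ge k$ only by those with $t>k/2$. This proves the mixing bound. On finite sets, $\mu^t\to\mathbb P$ as $t\to-\infty$ and $\mu^t\to\mathbb M$ as $t\to\infty$. Therefore $W\circ\xi$ has law $\mathbb M$.

For (ii), take $M=p'$, so that $\chi=1$ and $\mathbb M=\mathbb P'$. For (i), take $M=\max(p,p')$. Then $\chi\ge1$ and $\varphi\le A$, and

$$\chi-1=\int d_{TV}(P(x,\cdot),P'(x,\cdot))\varphi(x)\gamma(dx)\le A^2\Delta(P,P').$$

The construction applies to both $P$ and $P'$ with $\delta=1-1/\chi$, and it produces the same law $\mathbb M$. $\square$

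*Proof of Theorem* 3.4. (a) By (2.1), the operators $P$ from $\mathcal F$ converge uniformly to $P_0$ in norm on $L^2(\gamma)$ as $L\to0$. A nonzero eigenvalue of a compact operator moves only slightly under small norm perturbations [**13**, Chapter IV]. So $\lambda(P)>\rho$ throughout $\mathcal F$ when $L$ is small.

The set $\mathcal F$ is compact under locally uniform convergence. The law of $\xi$ depends continuously on $(m,\sigma)$, by dominated convergence and uniform geometric ergodicity.

Allow the outliers to take values in the one-point compactification of $\mathbb R$, with $*$ an isolated point. This does not affect the proof of Theorem 3.1. The enlarged class $\overline{\mathcal W}(\eta,\rho,B)$ is weakly compact, because $\alpha_W(k)$ is a supremum of absolute covariances of continuous $[0,1]$-valued cylinder functions. The law of $Z$ is continuous on $\mathcal F\times\overline{\mathcal W}$. Also, $\Pr(W_0=W_1=*)\ge1-2\eta>0$. Theorem 3.1 and compactness show that $\sigma^2(x_0)$ is a uniformly continuous function of the law of $Z$.

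Let $(f_j)$ be a sequence of continuous $[0,1]$-valued cylinder functions that determines weak convergence. Let $\widehat f_j$ be the average of $f_j$ over the shifts available in the sample, or zero if there are none. Since $Z$ is geometrically $\alpha$-mixing, uniformly over the class,

$$\sup E\sum_j2^{-j}|\widehat f_j-Ef_j(Z)|\longrightarrow0.$$

Within a fixed countable dense subset of $\mathcal F\times\overline{\mathcal W}$, choose the first model that minimizes $\sum_j2^{-j}|\widehat f_j-Ef_j(Z)|$ to within $1/n$. Its observed law converges to the true one in probability, uniformly over the class. Its value of $\sigma^2(x_0)$ is therefore uniformly consistent. This value is bounded, so $R_n\to0$.

(b) Compare $(m_0,\sigma_0)$ with $(m_0,\sigma_0+c_1)$ for a small constant $c_1>0$. By (2.1), Theorem 3.2 gives the same observed law for two different values of $\sigma^2(x_0)$.

(c) We begin with the upper bound. The functions $F_j$ have uniformly bounded Hölder norms. Let $\vartheta_j$ contain their Taylor coefficients at $x_0$, scaled by powers of $h$. Put

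$$\Gamma=\frac1{nh}\sum_tU_tU_t^T,\qquad \zeta_j=\frac1{nh}\sum_t\big(1_{\{Z_t\le j\}}-\vartheta_j^TU_t\big)U_t.$$

First suppose that there are no outliers. The Lebesgue density of $\pi$ is bounded above and below on $[x_0-1,x_0+1]$. Hence the eigenvalues of $E\Gamma$ are at least some $c>0$, and $|E\zeta_j|\le Ch^\beta$. The summands have second moments $O(h)$, and their correlations decay geometrically by Assumption 1. Thus $\Gamma$ and $\zeta_j$ are within $C(nh)^{-1/2}$ of their means in $L^1$.

Outliers alter at most $2n\eta$ summands on average, and the summands are bounded. They therefore change $\Gamma$ and $\zeta_j$ by at most $C\eta/h$ in $L^1$. By Markov's inequality, $\Gamma$ has an eigenvalue below $c/2$ with probability at most $C\{(nh)^{-1/2}+\eta/h\}$. Outside that event, (2.2) gives $|\widehat F_j-F_j(x_0)|\le2|\zeta_j|/c$. Since $\Psi$ is bounded and Lipschitz,

$$E|\widehat\sigma^2(x_0)-\sigma^2(x_0)|\le C\{h^\beta+(nh)^{-1/2}+\eta/h\}.$$

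The stated bandwidth gives the upper bound.

For the lower bound, take a smooth $\psi\ge0$ supported in $[-1,1]$ with $\psi(0)=1$. Compare $(m_0,\sigma_0)$ with $(m_0,\sigma_1)$, where

$$\sigma_1(x)=\sigma_0(x)+c_1h^\beta\psi((x-x_0)/h).$$

For a small fixed $c_1$ and all $h\le1$, both pairs belong to $\mathcal F$, and their variances at $x_0$ differ by an amount of order $h^\beta$. By (2.1),

$$|p_1(x,y)/p_0(x,y)-1|\le Cc_1h^\beta1_{\{|x-x_0|\le h\}}.$$

Hence $\Delta(P_0,P_1)\le Cc_1h^{\beta+1}$. For $h=\eta^{1/(\beta+1)}$ and small $c_1$, Theorem 3.3(i) makes the observed laws equal. This gives the term $\eta^{\beta/(\beta+1)}$.

Without outliers, the Kullback–Leibler divergence between the two samples is at most $2\log A+Cnh^{2\beta+1}$. It is bounded when $h=n^{-1/(2\beta+1)}$, and Le Cam's two-point inequality gives the other term. $\square$

**5. Conclusions.** For reversible or analytic Markov series satisfying Assumption 1, identifiability under replacement outliers is decided by comparing two rates of forgetting. The critical rate is the same for every proportion $\eta\in(0,1/2)$. In the autoregressive model of Assumption 3, the bias of conditional variance estimation can be removed below the threshold and cannot be removed uniformly above it. For sufficiently persistent outliers, a local estimator with bounded scores is already optimal in rate.

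Several questions remain. We have not treated the critical case $\rho=\lambda(P)$. The estimator in Theorem 3.4(a) comes from a compactness argument and has no explicit rate. The order of the bias for $\lambda(P)<\rho<\rho_1$ is also undetermined. Assumption 1 excludes nontrivial autoregressions with Gaussian innovations, as well as the classical ARCH model with unbounded volatility. Finally, Theorem 3.1 uses the independence of the replacement values from the series, so it does not cover additive outliers.

## REFERENCES

**1**. K.B. Athreya and P. Ney, *A new approach to the limit theory of recurrent Markov chains*, Trans. Amer. Math. Soc. **245** (1978), 493–501.

**2**. G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. **85** (1957), 219–227.

**3**. G. Blanc and G. Valiant, *Adaptive and oblivious statistical adversaries are equivalent*, arXiv:2410.13548, 2024.

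**4**. G. Boente, M. Ruiz and R.H. Zamar, *On a robust local estimator for the scale function in heteroscedastic nonparametric regression*, Stat. Prob. Lett. **80** (2010), 1185–1195.

**5**. M. Chen, C. Gao and Z. Ren, *Robust covariance and scatter matrix estimation under Huber's contamination model*, Ann. Stat. **46** (2018), 1932–1960.

**6**. J. Fan and Q. Yao, *Efficient estimation of conditional variance functions in stochastic regression*, Biometrika **85** (1998), 645–660.

**7**. É. Gassiat, S. Le Corff and L. Lehéricy, *Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space*, J. Mach. Learn. Res. **21** (2020); arXiv:1902.01070.

**8**. W. Härdle and A. Tsybakov, *Local polynomial estimators of the volatility function in nonparametric autoregression*, J. Econometrics **81** (1997), 223–242.

**9**. J.L. Horowitz and C.F. Manski, *Identification and robustness with contaminated and corrupted data*, Econometrica **63** (1995), 281–302.

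**10**. Y. Hu and S.M. Schennach, *Instrumental variable treatment of nonclassical measurement error models*, Econometrica **76** (2008), 195–216.

**11**. Y. Hu and M. Shum, *Nonparametric identification of dynamic models with unobserved state variables*, J. Econometrics **171** (2012), 32–44.

**12**. P.J. Huber, *Robust estimation of a location parameter*, Ann. Math. Stat. **35** (1964), 73–101.

**13**. T. Kato, *Perturbation theory for linear operators*, 2nd ed., Springer, Berlin, 1976.

**14**. H. Künsch, *Infinitesimal robustness for autoregressive processes*, Ann. Stat. **12** (1984), 843–863.

**15**. C. Lacour and P. Vandekerkhove, *Gold standard process Markovian poisoning: a semiparametric approach*, arXiv:2601.07503, 2026.

**16**. A. Lecestre, *Robust estimation for ergodic Markovian processes*, arXiv:2307.03666, 2023.

**17**. H. Liu and C. Gao, *Density estimation with contaminated data: minimax rates and theory of adaptation*, arXiv:1712.07801, 2017.

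**18**. A. Lovas and M. Tukora, *Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means*, arXiv:2610.15974, 2026.

**19**. R.D. Martin and V.J. Yohai, *Influence functionals for time series*, Ann. Stat. **14** (1986), 781–818.

**20**. E. Nummelin, *A splitting technique for Harris recurrent Markov chains*, Z. Wahrsch. Verw. Gebiete **43** (1978), 309–318.

**21**. A.D. Scott and A.D. Sokal, *The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma*, J. Stat. Phys. **118** (2005), 1151–1261.

**22**. Y. Shen, C. Gao, D. Witten and F. Han, *Optimal estimation of variance in nonparametric regression with random design*, Ann. Stat. **48** (2020), 3589–3618.

**23**. Y. Wang and M. Tang, *Local $M$-estimation for conditional variance function with dependent data*, Rocky Mountain J. Math. **46** (2016), 333–356.
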